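# The Critical Gain of Delayed Self Reinforcement on Time-Varying Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed self reinforcement (DSR) keeps agents together during a transition, and on a fixed undirected network its gain can be raised without limit. This work asks how much gain remains usable when the links vary arbitrarily fast, and which feature of the network decides it. The setting is first-order agents, undirected and jointly connected links, and transitions that are sufficiently slow relative to the delay. The gain is the DSR parameter times the largest pinned-Laplacian eigenvalue. Let $D$ be the largest number of different agents to which one agent can ever be linked. It is shown, with absolute constants $c,C>0$, that: (i) every gain up to $3+c/D$ gives stability and cohesion, for any number of agents; (ii) for large $D$, a gain of $3+C/\sqrt D$ can be destabilized on every graph of permitted links; and (iii) both orders are sharp. As $D$ grows, the critical gain is $3+\Theta(1/D)$ for complete graphs and $3+\Theta(1/\sqrt D)$ for forests. The margin above 3 comes from a non-quadratic Lyapunov functional that counts crossings between agents.

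## 1 Introduction

This article studies how strongly agents can reinforce their own updates when their neighbors keep changing. Delayed self reinforcement (DSR) was proposed by Devasia [1] to make a transition cohesive, i.e., to give all agents nearly the same response on the way to a new consensus value. On a fixed undirected network, DSR is stable for every delay and response rate once its parameter $\beta$ is large enough [1, Corollary 2]. Nothing limits $\beta$ from above. Later work on DSR addresses accelerated convergence [2] and network delays [3]. The extension to jointly connected networks is listed as future work in [1].

Without reinforcement, joint connectivity suffices for consensus [4,5]. Agents with memory are more fragile, e.g., packet drops can destabilize accelerated consensus [6]. Sufficient conditions for switching networks can be obtained from absolute-stability arguments of circle-criterion type, e.g., [7]. Such arguments rest on quadratic constraints, which can be conservative, since a stable switched system need not have a quadratic Lyapunov function [8].

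In particular, a constraint on the network at each instant does not record whether an agent returns to the same few partners or keeps meeting new ones. This leads to the question addressed here: how does the usable DSR gain depend on who can meet whom?

The main contribution is a sharp answer in terms of the maximum degree $D$ of the graph $\mathcal H$ of permitted links. For first-order agents, undirected jointly connected links and sufficiently slow transitions, the critical value $\gamma^*$ of the gain $\beta\lambda_{\max}$ satisfies

$$3+\frac cD\ \le\ \gamma^*(\mathcal H)\ \le\ 3+\frac C{\sqrt D},$$

where the upper bound requires $D$ to be large. Complete graphs attain the left order and forests attain the right order. Below the lower bound, DSR is also shown to be cohesive, which answers the undirected, first-order case of the question in [1]. A quadratic energy gives the constant 3. The margin beyond it is obtained by adding an interaction potential, an idea borrowed from Glimm's work on conservation laws [9].

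## 2 Critical-gain problem

The time-varying DSR dynamics is defined in this section, and the problem is then posed. Throughout, $|\cdot|$ is the Euclidean norm. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only, and differential relations hold almost everywhere.

### 2.1 Graph-based response dynamics

The agents are $1,\dots,n$ and the source is node $0$. The *contact graph* $\mathcal H$ is an undirected graph on the agents, with maximum degree $D\ge1$. A *link* is an edge of $\mathcal H$ or a pair $i0$. A *schedule* assigns a bounded measurable weight $w_e(t)\ge0$ to each link. Its pinned Laplacian $K(t)$ is the symmetric matrix with

$$X^TK(t)X=\sum_{e=ij}w_e(t)(X_i-X_j)^2,\qquad X_0=0,$$

and $B=K\mathbf 1$. With agent states $Z$ and source signal $r$, the DSR law is

$$\dot Z=-\alpha\beta(KZ-Br)+\frac{v(t)-v(t-\tau)}{\tau},\qquad v=Z-\beta(KZ-Br),\tag{1}$$

where $\alpha,\beta,\tau>0$. Agent $i$ stores only its own signal $v_i$.

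A *transition* starts from rest at zero and uses

$$r(t)=z_d\left[1-(1+\alpha\tau)^{-\lfloor t/\tau\rfloor-1}\right],\qquad t\ge0.$$

This signal satisfies $\alpha r(t)+[r(t)-r(t-\tau)]/\tau=\alpha z_d$. Hence, for constant $K$, Eq. (1) is exactly the law of [1] for a step of size $z_d\neq0$.

From here on, time is measured in units of $\tau$. With $a=\alpha\tau$, $M=\beta K$ and $m_e=\beta w_e$, Eq. (1) becomes

$$\dot Z+aZ=(1+a)v(t)-v(t-1),\qquad v=r\mathbf 1+(I-M)(Z-r\mathbf 1).\tag{2}$$

It is *exponentially stable* if, for $r=0$, the norm $|Z(t)|$ is bounded by a fixed decaying exponential times $|Z(0)|+\sup_{[-1,0)}|v|$.

### 2.2 Graph properties

The *gain* of a schedule is $\sup_t\lambda_{\max}(M(t))$.

**Assumption 1 (Joint connectivity).** There are $T,\delta>0$ such that $\int_t^{t+T}M(s)\,ds\succeq\delta I$ for all $t\ge0$.

This holds if, in each window, the links with $\int m_e\ge n^2\delta$ connect every agent to the source. To see this, apply the Cauchy–Schwarz inequality along the connecting paths.

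### 2.3 Quantifying cohesion

The ideal common response is $z^*(t)=z_d(1-e^{-at})$. As in [1], the normalized deviation is

$$\Delta^*=\frac1{|z_d|T_s}\int_0^{T_s}|Z-\bar z\mathbf 1|_1\,dt,$$

where $\bar z$ is the average state and $T_s$ is the 2% settling time.

### 2.4 Problem: find the critical gain

A number $\gamma$ is *safe* for $\mathcal H$ if, for all $T,\delta>0$, there is $a_0>0$ with the following property. For $0<a\le a_0$, Eq. (2) is exponentially stable under every schedule on $\mathcal H$ that has gain at most $\gamma$ and satisfies Assumption 1. The problem is to determine the supremum $\gamma^*(\mathcal H)$ of the safe gains.

## 3 Proposed approach

### 3.1 Reduction to fast dynamics

Slow transitions are governed by the *fast dynamics*

$$E(t)=\int_0^1V(t-\theta)\,d\theta,\qquad V=E-J,\qquad J=ME,\tag{3}$$

whose initial condition is a bounded history of $V$ on a unit interval. The entry $J_i$ is called the *current* of agent $i$.

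**Lemma 1 (Fast dynamics and DSR).**

(i) *Let the gain be at most 4. Suppose that, for every starting time $t_0\ge0$, solutions of Eq. (3) satisfy*

$$|E(t)|\le C_0e^{-\kappa(t-t_0)}\sup_{[t_0-1,t_0)}|V|$$

*with $\kappa>0$. Then there are $a_0,C_1>0$, depending only on $C_0$ and $\kappa$, such that for $0<a\le a_0$, Eq. (2) is exponentially stable and the transition satisfies*

$$|Z(t)-z^*(t)\mathbf 1|\le C_1a\sqrt n\,|z_d|\,e^{-at/2}.\tag{4}$$

(ii) *Suppose that $M$ is periodic and Eq. (3) has an exponentially growing solution. Then so does Eq. (2), with $r=0$ and $M+\varepsilon I$ in place of $M$, for all sufficiently small $a,\varepsilon\ge0$.*

**Proof.** (i) Write $\|f\|_a=\sup_{t\ge0}e^{at/2}|f(t)|$, and let $g_0$ be the indicator function of $[0,1)$. First consider

$$E=g_0*[(I-M)E]+f,$$

with the convolution taken over $[0,t]$. Split $f$ into pieces $f_j$ supported on $[j,j+1)$. By Gronwall's inequality, the response to $f_j$ is at most $e^3\sup|f_j|$ on that interval, and afterwards it solves Eq. (3). Summing the responses gives $\|E\|_a\le C'\|f\|_a$ for $a\le\min(\kappa,1/2)$, where $C'$ depends only on $C_0$ and $\kappa$.

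Now put $E=Z-r\mathbf 1$ in Eq. (2). Variation of constants gives

$$E=g_a*[(I-M)E]+(z^*-r)\mathbf 1+f_{\rm in}.$$

Here $g_a(t)=(1+a)e^{-at}$ for $t<1$, and $g_a(t)=(1+a-e^a)e^{-at}$ for $t\ge1$. The initial-condition term satisfies $\|f_{\rm in}\|_a\lesssim|Z(0)|+\sup_{[-1,0)}|v|$.

Since $\int_0^\infty e^{at/2}|g_a-g_0|\,dt\lesssim a$, the term $(g_a-g_0)*[(I-M)E]$ can be absorbed, on each finite time interval, when $a$ is small. Thus

$$\|E\|_a\le2C'\left(\sqrt n\,\|z^*-r\|_a+\|f_{\rm in}\|_a\right).$$

Taking $z_d=0$ proves stability. For a transition, $f_{\rm in}=0$. Moreover, $a-a^2/2\le\ln(1+a)\le a$ gives $|z^*-r|\lesssim|z_d|(a+a^2t)e^{-3at/4}$. Hence $\|z^*-r\|_a\lesssim a|z_d|$, and Eq. (4) follows.

(ii) Take a period of length at least one. The period map of Eq. (2) on $C([-1,0],\mathbb C^n)$ is compact by the Arzelà–Ascoli theorem, and it is norm-continuous in $(a,\varepsilon)$ by Gronwall's inequality. Solutions of Eq. (3) solve Eq. (2) with $a=\varepsilon=0$, so at that point the map has an eigenvalue outside the unit circle. Isolated eigenvalues of finite multiplicity vary continuously under small perturbations in norm [10, Ch. IV, §3]. ∎

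### 3.2 An energy identity

Until the end of Section 4.2, let $0\preceq M\preceq\gamma I$ with $\gamma=3+\eta$ and $0\le\eta\le1$. Write $V_\theta=V(t-\theta)$ and $|X|_M^2=X^TMX$. Integrals without limits, and the $L^2$ norm $\|W\|$, are over $\theta\in[0,1]$.

As in Wirtinger-type estimates for delay systems [11], the history is compared with an affine function. Define

$$W_\theta=V_\theta-V-2\theta J,\qquad N=\int(1-\theta)V_\theta,\qquad S=\int(1-\theta)|V_\theta|^2+2|N|^2,$$

and the dissipation

$$R=\ell+\|W\|^2,\qquad \ell=E^TM(I-M/\gamma)E\ge0.$$

**Lemma 2 (Energy identity).** *Along Eq. (3),*

$$\dot S=-4E^TJ+\tfrac43|J|^2-\|W\|^2\ \le\ -R+\tfrac\eta2|J|^2.\tag{5}$$

**Proof.** Since $\dot N=V-E=-J$,

$$\dot S=|V|^2-\int|V_\theta|^2-4N^TJ.$$

Expanding the square, with $\int V_\theta=E=V+J$ and $\int\theta V_\theta=E-N$, gives

$$\|W\|^2=\int|V_\theta|^2-|V|^2-4(E-N)^TJ+\tfrac43|J|^2.$$

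Adding these two equations proves the identity. The inequality follows from $E^TJ=\ell+|J|^2/\gamma$. ∎

Thus $S$ is nonincreasing for gains up to 3. To go further, the current must be controlled by the dissipation.

### 3.3 Smoothed positions and currents

Let

$$\psi(\theta)=20\theta(1-\theta)^3,\qquad p=\int\psi V_\theta,\qquad q=-\dot p/2.$$

**Lemma 3 (Smoothed variables).** *The function $q$ is locally Lipschitz, $|q|^2\lesssim S$, and*

$$|q-J|^2+|\dot q|^2\lesssim R,\tag{6}$$

$$\gamma|q|^2-|q|_M^2\lesssim R,\tag{7}$$

$$|p|_M^2\lesssim R+\eta^2|q|^2.\tag{8}$$

**Proof.** The kernel satisfies $\int\psi=1$, $\int\theta\psi=1/3$ and $\psi(0)=\psi(1)=\psi'(1)=0$. Hence

$$\dot p=\int\psi'V_\theta,\qquad \ddot p=\int\psi''(V_\theta-V).$$

The first formula gives $|q|^2\lesssim S$, because $\psi'$ has the factor $1-\theta$. The second shows that $q$ is locally Lipschitz. Substituting $V_\theta=V+2\theta J+W_\theta$ yields

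$$p=E-\tfrac13J+\int\psi W_\theta,\qquad q=J-\tfrac12\int\psi'W_\theta,\qquad \dot q=-\tfrac12\int\psi''W_\theta.\tag{9}$$

This proves Eq. (6). Eq. (7) follows from Eq. (6) and $J^T(\gamma I-M)J\le\gamma^2\ell$. Finally,

$$E-\tfrac13J=(I-M/\gamma)E-\frac{\eta}{3\gamma}J,\qquad |(I-M/\gamma)E|_M^2\le\ell,$$

which give Eq. (8). ∎

**Remark 1 (Why partners matter).** Informally, when $R$ is small, currents vary slowly and flow only between agents at nearly equal positions $p_i$. However, the currents move those agents apart. An agent can therefore sustain its current only by passing one new partner after another.

## 4 Stability analysis

A functional that counts these crossings is built first and used to prove stability. Destabilizing schedules of matching order are then constructed.

### 4.1 The crossing functional

Set $p_0=q_0=0$. For a link $e=ij$, write

$$x_e=p_i-p_j,\qquad y_e=q_i-q_j,\qquad d_e=|q_i|+|q_j|,$$

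so that $\dot x_e=-2y_e$. Links with $d_e=0$ contribute zero to all sums below. Two cases are treated together.

* **Case A (any $\mathcal H$).** Put $\varrho=D$, and $b_e=1$ for all links.
* **Case B (bipartite $\mathcal H$).** Let $\varrho$ be the largest adjacency eigenvalue of $\mathcal H$. Put $b_e=1$ for source links, and $b_e=1/\varrho+|q_iq_j|/d_e^2$ for edges of $\mathcal H$.

In Case B, $D\le\varrho^2$, because $\mathcal H$ contains a star with $D$ leaves.

**Lemma 4 (Usable link weights).** *In both cases,*

$$\sum_{e:\ m_e>16b_e}m_ey_e^2\lesssim\varrho R.$$

**Proof.** Every weight is at most $\gamma\le4$, so only edges of $\mathcal H$ in Case B can occur in the sum. Changing signs on one side of the bipartition turns $M$ into the matrix $Q$ with entries $|M_{ij}|$. Thus $0\preceq Q\preceq\gamma I$.

Let $\xi_i=|q_i|$ and $\mu=(\gamma I-Q)\xi$. By Eq. (7),

$$|\mu|^2\le\gamma\,\xi^T(\gamma I-Q)\xi\le\gamma\left(\gamma|q|^2-|q|_M^2\right)\lesssim R.$$

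Also, $\sum_{e\ni i}m_ed_e=(Q\xi)_i=\gamma\xi_i-\mu_i$.

Call an agent $i$ *exceptional* if $|\mu_i|>\gamma\xi_i$. If neither end of an edge is exceptional, then

$$m_ed_e\le8\min(\xi_i,\xi_j)\le16\,\xi_i\xi_j/d_e,$$

so $m_e\le16b_e$. Each edge in the sum therefore has an exceptional end. It also has $m_e>1/\varrho$, so that $m_ey_e^2\le\varrho(m_ed_e)^2$. The edges at an exceptional agent $i$ contribute at most

$$\varrho\Big(\sum_{e\ni i}m_ed_e\Big)^2\le4\varrho\mu_i^2.$$

Summing over $i$ proves the lemma. ∎

The *crossing functional* is

$$\Phi=\frac1{\sqrt\varrho}\sum_eb_ed_e^2\,\Theta_e,\qquad \Theta_e=\frac{y_e}{d_e}\arctan\frac{\sqrt\varrho\,x_e}{d_e}.$$

The sum is over all links, active or not, so $\Phi$ does not depend on the schedule.

**Lemma 5 (Crossings control the current).** *There are absolute constants $c_2,C_2>0$ such that, if $\eta\le c_2/\varrho$, then*

$$|\Phi|\le C_2\varrho S,\qquad \dot\Phi\le-\tfrac1{16}|J|^2+C_2\varrho R.$$

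**Proof.** Since $|\Theta_e|\le\pi/2$ and $\sum b_ed_e^2\lesssim\varrho|q|^2$, the first bound follows from Lemma 3.

Each summand of $\Phi$ is a locally Lipschitz function of $(x_e,q_i,q_j)$. It is $O(d_e^2)$, so its time derivative vanishes when $d_e=0$. When $d_e>0$, the variation of $x_e$ contributes $-2b_e\chi_ey_e^2$ to $\dot\Phi$, where

$$\chi_e=\left(1+\varrho x_e^2/d_e^2\right)^{-1}.$$

The partial derivatives of $\Theta_e$ in $y_e$ and $d_e$ are $O(1/d_e)$. Hence the variation of $q$ changes $d_e^2\Theta_e$ at rate $O\big(d_e(|\dot q_i|+|\dot q_j|)\big)$. These rates sum to $O(D|q||\dot q|)$ over the edges, and to $O(|q||\dot q|)$ over the source links.

In Case B, the variation of $q$ also changes $|q_iq_j|\Theta_e$ at rate $O(|q_i||\dot q_j|+|q_j||\dot q_i|)$. These rates sum to $O(\varrho|q||\dot q|)$ by the definition of $\varrho$. Since $D=\varrho$ in Case A and $D/\varrho\le\varrho$ in Case B, both cases give

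$$\dot\Phi\le-2\sum_eb_e\chi_ey_e^2+O\big(\sqrt\varrho\,|q||\dot q|\big).\tag{10}$$

Next, $|y_e|\le d_e$ gives $(1-\chi_e)y_e^2\le\varrho x_e^2$. By Lemma 4,

$$|q|_M^2\le16\sum_eb_e\chi_ey_e^2+\varrho|p|_M^2+O(\varrho R).$$

Inserting Eqs. (7) and (8) yields

$$3|q|^2\le16\sum_eb_e\chi_ey_e^2+O(\varrho R+\varrho\eta^2|q|^2).$$

Since $\varrho\eta^2\le c_2^2$, a small $c_2$ gives $\sum b_e\chi_ey_e^2\ge|q|^2/8-O(\varrho R)$. Eq. (10), Young's inequality and Eq. (6) then give

$$\dot\Phi\le-\tfrac18|q|^2+O(\varrho R)\le-\tfrac1{16}|J|^2+O(\varrho R).\qquad∎$$

### 4.2 Condition for stability and cohesion

**Theorem 1 (Stability and cohesion).** *There is an absolute constant $c>0$ with the following property. Let $\varrho=D$ or, if $\mathcal H$ is bipartite, let $\varrho$ be its largest adjacency eigenvalue. Consider any schedule on $\mathcal H$ that satisfies Assumption 1 and has gain at most $3+c/\varrho$.*

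*Then there are $a_0,C_1>0$, depending only on $\varrho,T,\delta$, such that for $0<\alpha\tau\le a_0$, DSR is exponentially stable, Eq. (4) holds, and*

$$\Delta^*\le C_1n\,\alpha\tau.$$

**Proof.** Take $c=\min\{1,c_2,1/(32C_2)\}$ and $\eta=c/\varrho$, and define

$$\Lambda=S+\frac{\Phi}{2C_2\varrho},\qquad F=R+|J|^2.$$

Lemmas 2 and 5 give $S/2\le\Lambda\le3S/2$ and

$$\dot\Lambda\le-\frac R2-\frac{|J|^2}{64C_2\varrho}\le-\frac{c}{2\varrho}F.\tag{11}$$

By Lemma 3, $|\dot p|^2+|p|_M^2\lesssim F$. Eq. (9) and $V_\theta=V+2\theta J+W_\theta$ also give $S\lesssim|p|^2+F$.

Let $\mathcal I=[t,t+T]$. For $s,t'\in\mathcal I$, one has $|p(s)-p(t')|^2\lesssim T\int_{\mathcal I}F$. Assumption 1 therefore gives

$$\delta|p(t')|^2\le\int_{\mathcal I}|p(t')|^2_{M(s)}\,ds\lesssim(1+T^2)\int_{\mathcal I}F.$$

Thus $\int_{\mathcal I}\Lambda$ is at most a constant, depending on $T$ and $\delta$, times $\int_{\mathcal I}F$. Since $\Lambda$ is nonincreasing, Eq. (11) yields

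$$\Lambda(t+T)\le C_3\,[\Lambda(t)-\Lambda(t+T)],\qquad C_3=C_3(\varrho,T,\delta).$$

Hence $S$ decays exponentially, uniformly in the starting time. So does $E$, because

$$|E(t)|^2\le\int|V_\theta|^2\le2S(t)+2S(t-\tfrac12),$$

with Gronwall's inequality covering the first half unit of time. Lemma 1(i) now applies. The bound on $\Delta^*$ follows from $|Z-\bar z\mathbf 1|_1\le\sqrt n\,|Z-z^*\mathbf 1|$. ∎

**Remark 2 (Always-connected networks).** If $K(t)\succeq\underline mI$ at all times, with $\underline m>0$, then $T=1$ and $\delta=\beta\underline m$ serve for every delay. Under the gain bound of Theorem 1, for any fixed response rate $\alpha$, the deviation is then at most a constant times $\tau$ as $\tau\to0$, however fast the links switch.

### 4.3 Destabilizing schedules

In Eq. (3), an agent with current $e^{st}$ admits the state $-L(s)e^{st}$, where

$$L=\frac u{1-u},\qquad u(s)=\frac{1-e^{-s}}s,\qquad L(s)=\frac2s-\frac13+O(|s|)\ \text{ near }0.$$

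At low frequency the agent thus behaves like a capacitor in series with a resistance of $-1/3$. This is the origin of the constant 3.

One has $|u(s)|<1$ for $\operatorname{Re}s\ge0$, $s\ne0$, and $|u(s)|\lesssim1/|s|$ for $\operatorname{Re}s\ge-1$. Therefore $sL(s)$ is analytic and bounded on a half-plane $\operatorname{Re}s>-\epsilon_0$, with $\epsilon_0>0$.

For $1\le w\le\infty$, put $G_w=(1/w+L)^{-1}$. Near zero, uniformly in $w$,

$$G_w(s)=\frac s2+\frac{s^2}4\Big(\frac13-\frac1w\Big)+c_ws^3+O(|s|^4),$$

with $c_w$ real and bounded. Let $k$ be a large integer, $\omega=k^{-1/2}$, and $\sigma\in\mathbb C$ with $|\sigma|\le1/k$. Then

$$G_w(\sigma\pm\mathrm i\omega)=\frac{\sigma\pm\mathrm i\omega}2+\frac1{4k}\Big(\frac1w-\frac13\Big)\mp\mathrm ic_w\omega^3+O(k^{-2}+\omega|\sigma|).\tag{12}$$

The schedules below are constant on *rounds* $[mh,(m+1)h)$, with $h=\pi\omega$ or $h=2\pi\omega$. Consider the $h$-periodic $L^2$ functions, with inner product $\langle\phi,\zeta\rangle=h^{-1}\int_0^h\phi\bar\zeta\,dt$. Let $\mathcal L_s$ multiply the $l$-th Fourier coefficient by $L(s+2\pi\mathrm il/h)$. A current $e^{st}\phi$ then admits the state $-e^{st}\mathcal L_s\phi$.

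Both schedules lead to an equation of the form

$$(\mathcal B+\mathcal P)\phi+\nu\langle\phi,\zeta\rangle\zeta=0,\qquad \mathcal B=w^{-1}I+\mathcal L_{\sigma+\mathrm i\omega}.\tag{13}$$

**Lemma 6 (Scalar reduction).** *Let $1\le w\le4$ and $\|\zeta\|=1$. Suppose that*

$$\|\zeta-1\|\lesssim1/k,\qquad \|\mathcal P\|\lesssim\omega,\qquad \|\mathcal P\zeta\|\lesssim1/k.$$

*For large $k$, the operator $\mathcal B+\mathcal P$ is invertible, and*

$$Y(\sigma):=\langle(\mathcal B+\mathcal P)^{-1}\zeta,\zeta\rangle=G_w(\sigma+\mathrm i\omega)+O(k^{-2}).$$

*Moreover, Eq. (13) has a nonzero solution if $1/\nu+Y(\sigma)=0$.*

**Proof.** Write $G=G_w(\sigma+\mathrm i\omega)=O(\omega)$. The operator $\mathcal B$ is diagonal, with entry $1/G$ on constants and entries $1/w+O(\omega)$ on the other Fourier modes. Hence $\|\mathcal B^{-1}\|\lesssim1$, and

$$\mathcal B^{-1}\zeta=G\zeta+O(1/k),\qquad \langle\mathcal B^{-1}\zeta,\zeta\rangle=G+O(k^{-2}).$$

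It follows that $\|\mathcal P\mathcal B^{-1}\zeta\|\lesssim\omega/k$, and likewise $\|(\mathcal B^{-1})^*\zeta\|\lesssim\omega$. In the identity

$$(\mathcal B+\mathcal P)^{-1}=\mathcal B^{-1}-\mathcal B^{-1}(I+\mathcal P\mathcal B^{-1})^{-1}\mathcal P\mathcal B^{-1},$$

the last term therefore changes $Y$ by $O(\omega^2/k)=O(k^{-2})$. If $1/\nu+Y=0$, then $\phi=(\mathcal B+\mathcal P)^{-1}\zeta$ solves Eq. (13). ∎

**Theorem 2 (Instability).** *There are absolute constants $C,k_0$ with the following property. Let $k\ge k_0$, and suppose that $\mathcal H$ contains either (a) the complete bipartite graph $K_{k,k}$ or (b) a vertex of degree at least $k^2$.*

*Then there is a periodic schedule on $\mathcal H$, connected to the source at every instant and of gain at most $3+C/k$, for which DSR has an exponentially growing solution whenever $\alpha\tau$ is sufficiently small.*

**Proof.** Let $\gamma=3+A/k$, where $A$ is a large absolute constant and $k\ge A^2$ is large. The implied constants below do not depend on $A$. By Lemma 1(ii), it suffices to find a periodic schedule of gain $\gamma$ for which Eq. (3) has an exponentially growing solution. Adding $\varepsilon I$, with $0<\varepsilon\le1/k$ small, then links every agent to the source, and $C=A+1$ serves.

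Agents not used below are kept isolated at zero. Complex solutions suffice, since their real and imaginary parts are solutions. Write $f(t)=e^{(\sigma+\mathrm i\omega)t}\phi(t)$, with $\phi$ of period $h$.

*(a) Round robin.* Index each side of $K_{k,k}$ by $\mathbb Z_k$, and take $h=\pi\omega$. In round $m$, link left agent $j$ to right agent $m-j$, with $m_e=w=\gamma/2$. The gain is $\gamma$.

Let $\vartheta=e^{2\pi\mathrm i/k}=e^{2\mathrm i\omega h}$, and let $\zeta$ be the periodic extension of $e^{-2\mathrm i\omega t}$ from $[0,h)$. Give left agent $j$ the current $\vartheta^{-j}f$. Right agent $l$ then has the current

$$-\vartheta^{l-m}f=-\vartheta^le^{(\sigma-\mathrm i\omega)t}\bar\zeta\phi.$$

With the corresponding states, the requirement $J=ME$ becomes

$$\mathcal B\phi+\zeta\,\mathcal L_{\sigma-\mathrm i\omega}(\bar\zeta\phi)=0.$$

Separating the constant mode of $\bar\zeta\phi$ gives Eq. (13), with $\nu=L(\sigma-\mathrm i\omega)$, $\|\mathcal P\|\lesssim\omega$ and $\mathcal P\zeta=0$. By Lemma 6, a nonzero solution exists at any fixed point of

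$$\Psi(\sigma)=\sigma-G_\infty(\sigma-\mathrm i\omega)-Y(\sigma).$$

By Eq. (12),

$$\Psi(\sigma)=\frac A{6\gamma k^2}+\mathrm i(c_w-c_\infty)\omega^3+O(k^{-2}+\omega|\sigma|).$$

On the disc $|\sigma|\le1/k$, this map is continuous and is $O(k^{-3/2})$. Brouwer's theorem gives a fixed point with $|\sigma|\lesssim k^{-3/2}$. Consequently,

$$k^2\operatorname{Re}\sigma=\frac A{6\gamma}+O(1),$$

which is positive for large $A$.

*(b) Polling.* Divide $k^2$ neighbors of a hub into $k$ groups of $k$, and take $h=2\pi\omega$. In round $m$, link the hub to every member of group $m\bmod k$, with $m_e=\gamma/(k+1)$. The gain is $\gamma$, and the total weight at the hub is $w=\gamma k/(k+1)$.

Give the hub the current $f$. Give each neighbor the current $-f/k$ while it is polled, and zero otherwise. Shifting time by $h$ and the group index by one multiplies all signals by $e^{(\sigma+\mathrm i\omega)h}$. It is therefore enough to impose $J=ME$ on $[0,h)$.

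The current of group 0 is $e^{\sigma t}$ times a function of period $kh=2\pi/\omega$. Expanding that function in a Fourier series turns $J=ME$ into

$$\mathcal B\phi+\frac1{k^2}\sum_{l\in\mathbb Z}L(\sigma+\mathrm il\omega)\langle\phi,\zeta_l\rangle\zeta_l=0,\qquad \zeta_l=e^{\mathrm i(l-1)\omega t}\ \text{ on }[0,h).$$

This is Eq. (13) with $\zeta=\zeta_0$, $\nu=L(\sigma)/k^2$, and $\mathcal P$ given by the terms $l\ne0$.

The terms with $0<|l|\le1/\omega$ have total norm $O(k^{-2}\omega^{-1}\ln k)=O(1/k)$. The remaining terms form $1/k$ times the compression to $[0,h)$ of a Fourier multiplier on $[0,kh)$ whose symbol is $O(1)$. Hence $\|\mathcal P\|\lesssim1/k$, and Lemma 6 applies. A nonzero solution exists at any nonzero fixed point of

$$\Psi(\sigma)=\sigma-2G_\infty(\sigma)-\frac{2Y(\sigma)}{k^2}=-\frac{2Y(\sigma)}{k^2}+O(|\sigma|^2).$$

This continuous map sends the disc $|\sigma|\le1/k$ into itself. Since $Y=O(\omega)$, a fixed point satisfies $|\sigma|\lesssim k^{-5/2}$. Using Eq. (12) and $1/w=1/\gamma+O(1/k)$ gives

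$$k^4\operatorname{Re}\sigma=\frac A{6\gamma}+O(1),$$

which is again positive for large $A$.

In both cases, the solution is $e^{\sigma t}$ times a nonzero periodic function, with $\operatorname{Re}\sigma>0$. ∎

### 4.4 The critical gain

**Corollary 1 (Dependence on the contact graph).** *There are absolute constants $c,C,D_0>0$ such that the following bounds hold. The lower bounds hold for $D\ge1$, and the upper bounds for $D\ge D_0$.*

| Contact graph | Lower bound on $\gamma^*$ | Upper bound on $\gamma^*$ |
|---|---|---|
| any graph | $3+c/D$ | $3+C/\sqrt D$ |
| complete graph | $3+c/D$ | $3+C/D$ |
| any forest | $3+c/\sqrt D$ | $3+C/\sqrt D$ |

*In particular, 3 is the largest gain that is safe for every contact graph. A family of contact graphs has a common safe gain above 3 if and only if its degrees are bounded.*

**Proof.** For the upper bounds, use Theorem 2(b) with $k=\lfloor\sqrt D\rfloor$. For complete graphs, use Theorem 2(a) with $k=\lfloor(D+1)/2\rfloor$.

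The lower bounds follow from Theorem 1, since a forest is bipartite and has $\varrho\le2\sqrt D$. To verify this last bound, root each tree and sum

$$2|X_iX_j|\le\sqrt D\,X_i^2+X_j^2/\sqrt D$$

over the children $i$, where $j$ is the parent of $i$. ∎

## 5 Example and discussion

### 5.1 Four-agent example

The first-order simulations in [1] use $\alpha=0.53$, $\beta=2$ and $\tau=0.075$ s, on a network with eigenvalues in $[1,4]$. The following closed-form example shows that this tuning can fail when the weights vary within the same eigenvalue range.

For $j=0,\dots,3$, let $X_j(t)=\cos(\omega t-j\pi/2)$, where now $\omega=5\pi/3$. The positive and negative parts $X^\pm$ of $X$ are orthonormal. Set

$$K(t)=4I-3\left[X^+(X^+)^T+X^-(X^-)^T\right].$$

This is a pinned Laplacian on a four-cycle, with continuous weights. Its source weights are at least $4-3(1+\sqrt2)/2>0$, and its eigenvalues are always $1,1,4,4$. Every frozen network is therefore stable by [1, Corollary 2].

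Direct calculation gives $KX=X$ and $K\dot X=4\dot X$. Thus, on states $Z_j=\operatorname{Re}(\zeta\,\mathrm i^{-j})$ with $\zeta\in\mathbb C$, the matrix $M=2K$ acts as $\zeta\mapsto5\zeta-3e^{2\mathrm i\omega t}\bar\zeta$.

Take $\zeta=\zeta_0e^{st}$, where $s=\sigma+\mathrm i\omega$ and $\sigma$ is real. Then Eq. (2) with $r=0$ reduces to

$$\frac{\zeta_0}{\bar\zeta_0}=H(s):=\frac{3(1+a-e^{-s})}{s+a+4(1+a-e^{-s})},\qquad a=0.03975.$$

This is solvable exactly when $|H(s)|=1$. Evaluation gives $|H|\approx1.002$ at $\sigma=0.04$, and $|H|\approx0.984$ at $\sigma=0.05$. Hence there is a zero-mean disagreement that grows at a rate between $0.53$ and $0.67\ \mathrm s^{-1}$. It grows at least as fast as the transition was designed to settle.

### 5.2 Limitations and future work

The results concern first-order agents and undirected links, and the constants $c,C$ have not been optimized. For a general contact graph, only the range in Corollary 1 is established, and the exact order of $\gamma^*(\mathcal H)-3$ remains open.

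The gain bound in Theorem 1 does not depend on $n$. However, the admissible response rate depends on $T$ and $\delta$, and $\delta$ can shrink as the network grows. Finally, the schedules in Theorem 2 switch faster than the delay, so a minimum dwell time might permit larger gains.

## 6 Conclusions

This work determined, to sharp order in the maximum contact degree, how much gain DSR can use for slow transitions of first-order agents on time-varying undirected networks. Under joint connectivity, gains up to 3 give stability and cohesion on every contact graph. A further margin is available when each agent can meet only a limited number $D$ of partners. For large $D$, the margin has order $1/D$ on complete graphs and $1/\sqrt D$ on forests, and every other graph lies between these orders.

## References

[1] S. Devasia. Cohesive networks using delayed self reinforcement. *Automatica* 112, 2020. arXiv:2003.06679.

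[2] A. Tiwari and S. Devasia. Rapid transitions with robust accelerated delayed self reinforcement for consensus-based networks. arXiv:2006.16295.

[3] A. Tiwari and S. Devasia. Decentralized cohesive response during transitions for higher-order agents under network delays. *IEEE Trans. Automat. Control* 67, 6303–6309, 2022.

[4] A. Jadbabaie, J. Lin and A. S. Morse. Coordination of groups of mobile autonomous agents using nearest neighbor rules. *IEEE Trans. Automat. Control* 48, 988–1001, 2003.

[5] L. Moreau. Stability of multiagent systems with time-dependent communication links. *IEEE Trans. Automat. Control* 50, 169–182, 2005.

[6] A. Sarlette. Adding a single state memory optimally accelerates symmetric linear maps. arXiv:1412.0402.

[7] A. V. Proskurnikov. Consensus in switching networks with sectorial nonlinear couplings: absolute stability approach. *Automatica* 49, 488–495, 2013.

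[8] W. P. Dayawansa and C. F. Martin. A converse Lyapunov theorem for a class of dynamical systems which undergo switching. *IEEE Trans. Automat. Control* 44, 751–760, 1999.

[9] J. Glimm. Solutions in the large for nonlinear hyperbolic systems of equations. *Comm. Pure Appl. Math.* 18, 697–715, 1965.

[10] T. Kato. *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[11] A. Seuret and F. Gouaisbaut. Wirtinger-based integral inequality: application to time-delay systems. *Automatica* 49, 2860–2866, 2013.
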